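\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf y}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\wl}{w^{(\lambda)}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\err}{err}

\title{The cost of matching Tikhonov regularization by iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

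\begin{document}
\maketitle

\begin{abstract}
We determine how many matrix-vector products an iterative method needs in order to compete, on every instance, with optimally tuned Tikhonov regularization for a convex regularizer. This amounts to approximating the regularization path. At accuracy $\eta$ in prediction, one Tikhonov problem costs $O(1/\eta)$ products, and so does the entire ridge path. We prove that the Lasso path costs $\Omega(1/\eta^2)$ products for every method, deterministic or randomized, and we give a matching algorithm for every convex regularizer. The two bounds agree up to a universal constant, including their dependence on the range of the penalty parameter. For deterministic methods, merely selecting the parameter on validation data also costs $\Omega(1/\eta^2)$ products. The main tool is a direct sum theorem for linear systems with many right-hand sides.
\end{abstract}

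\section{Introduction}

A regularized estimator is rarely computed only once. The right amount of regularization is unknown, so one computes a family of estimators and selects among them afterwards. In explicit (Tikhonov) regularization the family is indexed by a penalty parameter, and each member solves its own optimization problem. In iterative regularization it consists of the iterates of a single run.

For the squared Euclidean norm, one run is enough. Early-stopped gradient methods have a risk comparable to that of ridge regression \cite{AKT,Wu}, and one Krylov space serves all values of the ridge parameter \cite{FM}. Molinari, Massias, Rosasco and Villa \cite{MMRV} asked for an analogous iteration when the regularizer is only convex. They proved that the Chambolle--Pock algorithm \cite{CP}, stopped after about $1/\delta$ steps, regularizes data with noise level $\delta$. In their sparse regression experiment it came close to the cross-validated Lasso in a hundredth of the time. They left lower bounds open.

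Their work raises two questions. Can some iteration do as well as the best Tikhonov estimator on every instance, for the price of one optimization problem? And is the cost of the Tikhonov approach intrinsic, or could a better use of warm starts remove it?

We answer both by finding the complexity of the regularization path. Suppose that the design has norm at most one, the solutions have norm at most $R$, the residuals have norm at most $L$, and the logarithm of the parameter ranges over an interval of length $\Lambda$. Then the number of products with the design needed to approximate the path to accuracy $\eta$ is of order
\begin{equation}\label{eq:K}
K=\frac R\eta\cdot\frac{L\sqrt\Lambda}{\eta}.
\end{equation}
The first factor is the cost of one Tikhonov problem and the second is the size of an optimal grid. So, in the worst case, sharing work between grid points saves only a constant factor. The lower bound holds for the $\ell_1$ norm and for arbitrary randomized algorithms. The earlier lower bounds for paths that we know of count breakpoints or grid points \cite{MY,GJM,GMLS}, and do not exclude that the approximate path costs no more than one of its points. Appendix~\ref{app:related} discusses related work.

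\medskip\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, $e_j$ for the coordinate vectors and $\one$ for the all-ones vector. The norm $\nor\cdot$ is Euclidean for vectors and the operator norm for matrices; $\nor\cdot_F$ is the Frobenius norm. The letters $c,C$ denote positive universal constants, which may change between occurrences, and $\asymp$ means equality up to such constants.

\section{Early stopping and the regularization path}

Let $\X\in\R^{n\times p}$ with $\nor\X\le1$, and let $J$ be proper, convex and lower semicontinuous. In the model of \cite{MMRV}, the target $w^\star$ minimizes $J$ subject to $\X w=\Y$ and has a dual certificate $\theta^\star$, meaning $-\X^\top\theta^\star\in\partial J(w^\star)$. One observes $\Y^\delta$ with $\nor{\Y^\delta-\Y}\le\delta$. The Tikhonov estimators are
\[
\wl\in\operatorname*{argmin}_w F_\lambda(w),\qquad
F_\lambda(w)=\tfrac12\nor{\X w-\Y^\delta}^2+\lambda J(w).
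\]
The prediction $\X\wl$ does not depend on the choice of minimizer. The iterative alternative of \cite{MMRV}, started from zero, is
\begin{equation}\label{eq:cp}
w_{k+1}=\prox_{\tau J}\big(w_k-\tau\X^\top(2\theta_k-\theta_{k-1})\big),\qquad
\theta_{k+1}=\theta_k+\sigma(\X w_{k+1}-\Y^\delta).
\end{equation}
For $\sigma\tau<1$, the stability proof in \cite{MMRV} shows that
\[
\nor{\theta_k-\theta^\star}\le2\sigma\delta k+\big(\tfrac\sigma\tau\nor{w^\star}^2+\nor{\theta^\star}^2\big)^{1/2}.
\]
The average $\bar w_k$ of $w_1,\dots,w_k$ satisfies $\X\bar w_k-\Y^\delta=\theta_k/(\sigma k)$. Hence, if $\nor{w^\star}\le R$, $\sigma\tau=1/4$ and $\sigma\ge\nor{\theta^\star}/R$,
\begin{equation}\label{eq:es}
\nor{\X(\bar w_k-w^\star)}\le3\delta+4R/k .
\end{equation}
Early stopping thus reaches the noise level with $O(R/\delta)$ products. On a given instance, however, the best Tikhonov estimator may have an error much smaller than $\delta$, and \eqref{eq:es} does not say whether an iteration can follow it there.

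\section{Problem setting and algorithm}

\subsection{Instances and methods}

An \emph{instance} consists of $\X$, $\Y^\delta$, $J$ and an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. It belongs to $\cC(R,L,\Lambda)$ if $\nor\X\le1$, $\log(\lambda_+/\lambda_-)\le\Lambda$, and for every $\lambda$ in the interval $F_\lambda$ has a minimizer with
\[
\nor{\wl}\le R,\qquad \nor{\X\wl-\Y^\delta}\le L .
\]
When $J$ is a norm, one can always take $L=\nor{\Y^\delta}$.

A \emph{method with budget $k$} is given everything except $\X$. It asks for at most $k$ products $\X w$ or $\X^\top\theta$, at adaptively chosen vectors, and returns at most $k$ vectors of $\R^p$. It may be randomized, and all other computation is free, including any computation with $J$. The model contains \eqref{eq:cp} with any step-sizes, mirror descent, accelerated proximal gradient methods with warm starts, and Krylov methods with recycling.

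\subsection{Adaptive grid search}\label{sec:alg}

The upper bound is attained by a bisection scheme in the spirit of sandwich algorithms \cite{Rote}. Fix an accuracy $\eta$ and put $\varepsilon=\eta^2/14$. After $t$ steps from zero, FISTA has objective gap at most $2\nor{\wl}^2/(t+1)^2$ \cite[Thm.~4.4]{BT}. Let $\tilde w(\lambda)$ be its output for $F_\lambda$ after $\lceil R\sqrt{2/\varepsilon}\rceil$ steps, so that the gap is at most $\varepsilon$.
\begin{enumerate}
\item Cut $[\lambda_-,\lambda_+]$ into $\lceil\Lambda\rceil$ intervals of equal logarithmic length.
\item For an interval $[\lambda',\lambda'']$, put $\bar\lambda=\sqrt{\lambda'\lambda''}$. Accept the interval and return $\tilde w(\bar\lambda)$ if
\[
F_\lambda(\tilde w(\bar\lambda))\le F_\lambda(\tilde w(\lambda))+6\varepsilon\quad\text{for both }\lambda\in\{\lambda',\lambda''\}.
\]
Otherwise split it at $\bar\lambda$ and treat the two parts in the same way.
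\end{enumerate}
The algorithm uses only products, the proximity operator of $J$, and values of $J$.

\section{Theoretical analysis}

\subsection{Measure of accuracy}

By first order optimality,
\begin{equation}\label{eq:growth}
\tfrac12\nor{\X(w-\wl)}^2\le F_\lambda(w)-\min F_\lambda .
\end{equation}
We prove the upper bound for the objective gap and the lower bound for the distance between predictions, so both results hold for both criteria.

This distance is also what matters for comparing estimators. If every $\X\wl$ is within $\eta$ of the prediction of some output $w_i$, then for every target $w^\star$,
\begin{equation}\label{eq:dom}
\min_i\nor{\X(w_i-w^\star)}\le\inf_\lambda\nor{\X(\wl-w^\star)}+\eta .
\end{equation}
Conversely, each $\wl$ is itself an admissible target at noise level $L$: it minimizes $J$ subject to $\X w=\X\wl$, with certificate $(\X\wl-\Y^\delta)/\lambda$. Therefore \eqref{eq:dom} holds for all admissible targets if and only if the outputs approximate the whole path.

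\subsection{Complexity of the path}

Recall that $K=RL\sqrt\Lambda/\eta^2$. The theorems below are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,C$ such that the following holds whenever $\Lambda\ge2$, $L\le R$ and $0<\eta\sqrt\Lambda\le cL$. There are dimensions with
\[
n\le CK,\qquad \log p\le C\big(\Lambda+\log(R/\eta)\big),
\]
data with $\nor{\Y^\delta}\le L$, and an interval $[\lambda_-,\lambda_+]$ with the following property for $J=\nor\cdot_1$. For every method with budget $k\le cK$, there are a matrix $\X$ giving an instance in $\cC(R,L,\Lambda)$ and a $\lambda\in[\lambda_-,\lambda_+]$ such that, with probability at least $9/10$,
\[
\nor{\X(w-\wl)}>\eta\quad\text{for every $w$ in the linear span of the outputs.}
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Lambda\ge1$ and $0<\eta\sqrt\Lambda\le L\le R$. On every instance in $\cC(R,L,\Lambda)$, the algorithm of Section~\ref{sec:alg} uses at most $CK$ products and proximal steps. For every $\lambda\in[\lambda_-,\lambda_+]$, the output $w$ of an accepted interval containing $\lambda$ satisfies $F_\lambda(w)-\min F_\lambda\le\eta^2/2$.
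\end{theorem}

In terms of an objective gap $\varepsilon$, the path costs $\Theta(1/\varepsilon)$ products, while one point costs $O(1/\sqrt\varepsilon)$. Theorem~\ref{thm:lower} concerns the span of the outputs, so averaging or interpolating them does not help. Its number of rows is of the smallest possible order, since $n$ products reveal $\X$.

\begin{remark}[Ridge]
For $J=\frac12\nor\cdot^2$, the $t$-th FISTA iterate is a combination of the vectors $(\X^\top\X)^i\X^\top\Y^\delta$, $i<t$, with coefficients that do not depend on $\X$. So $O(R/\eta)$ products give the entire path. The second factor in \eqref{eq:K} is the price of leaving the quadratic case.
\end{remark}

\begin{remark}[Nuclear norm]
Theorem~\ref{thm:lower} also holds for the nuclear norm on $p\times p$ matrices. Let the design act on the diagonal, and use $\nor W_*\ge\sum_i|W_{ii}|$, with equality for diagonal matrices.
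\end{remark}

\subsection{Selecting the parameter by validation}

One might hope to find a good $\lambda$ without computing the path. Suppose that the method is also given validation data $(\X_{\rm val},\Y_{\rm val})$ with $\nor{\X_{\rm val}w}\le\nor{\X w}$ for all $w$. This condition makes
\[
\err(\lambda)=\nor{\X_{\rm val}\wl-\Y_{\rm val}}
\]
well defined. The method must return one number $\hat\lambda\in[\lambda_-,\lambda_+]$ such that $\err(\hat\lambda)$ is within $\eta$ of the infimum of $\err$ over the interval.

\begin{theorem}[Validation]\label{thm:val}
There are constants $c,C$ such that the following holds for $L\le R$ and $0<\eta\le cL$. On $\cC(R,L,2)$, this task can be solved with $CRL/\eta^2$ products. Every deterministic method that solves it needs at least $cRL/\eta^2$ products on some instance with $J=\nor\cdot_1$.
\end{theorem}

Up to a constant, no deterministic search over $\lambda$ therefore improves on the grid in the worst case.

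\subsection{Consequences for iterative regularization}

Taking $L=\delta$, $\Lambda=2$ and $w^\star=\wl$ in Theorem~\ref{thm:lower} answers the first question of the introduction.

\begin{corollary}[Instance-wise comparison]\label{cor:dom}
Let $0<\delta\le R$ and $k\ge CR/\delta$. For every method with budget $k$, there are $\X$ with $\nor\X\le1$, a minimal $\ell_1$-norm solution $w^\star$ with $\nor{w^\star}\le R$, and data with $\nor{\Y^\delta-\X w^\star}\le\delta$, such that the best Lasso estimator has prediction error zero while, with probability at least $9/10$, every output satisfies
\[
\nor{\X(w_i-w^\star)}\ge c\sqrt{R\delta/k}.
\]
\end{corollary}

No iteration, with any stopping rule, can thus guarantee an error bounded by a multiple of the best Tikhonov error plus $O(R/k)$. By Theorem~\ref{thm:upper} and \eqref{eq:dom}, the remainder $\sqrt{R\delta/k}$ is attained on $\cC(R,\delta,2)$.

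For the second question, take $L=R$ and $\eta\asymp\delta$. Early stopping reaches the noise level with $O(R/\delta)$ products, by \eqref{eq:es}. Computing the Lasso path to that accuracy, or tuning the Lasso by deterministic validation, needs $\Omega(R^2/\delta^2)$ products in the worst case. The comparison is with the path and with validation, as in the experiment of \cite{MMRV}. A single Tikhonov problem with a prescribed parameter costs only $O(R/\delta)$.

\medskip\noindent\textbf{Proof sketch.}
The hard design has a known part and a hidden part. The known part is a weighted Lasso in which $M\asymp L\sqrt\Lambda/\eta$ coefficients switch on abruptly, one after another, as $\lambda$ decreases (Lemma~\ref{lem:selector}). Differences of consecutive coefficients form the right-hand side of a hidden linear system, whose condition number is at most of order $m\asymp R/\eta$. To follow the path, a method must solve this system for $M$ essentially different right-hand sides.

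The difficulty is that one product can act on a combination of all the systems. To measure its effect, we attach to the information gathered so far a contraction, which records the part of each right-hand side that remains unsolved. A new product changes this contraction by a rank-one feedback. We show that its total defect then grows by at most $3/m$ in expectation, however the product is chosen (Proposition~\ref{prop:sum}). Solving the systems requires a defect of order $M$, and hence order $Mm$ products.

\subsection{An example: the full Lasso path}

For the $\ell_1$ norm, the dimension limits the useful range of $\lambda$.

\begin{corollary}\label{cor:lasso}
Let $L\le R$, $0<\eta\le cL$ and $C\log(R/\eta)\le\log p\le c(L/\eta)^2$. Consider the Lasso problems with $p$ features, $\nor\X\le1$ and $\nor{\Y^\delta}\le L$ that have a solution of norm at most $R$ for every $\lambda>0$. The worst-case number of products needed to approximate $\X\wl$ within $\eta$ for all $\lambda>0$, with probability $1/2$, is of order
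\[
RL\sqrt{\log p}\,/\,\eta^2 .
\]
\end{corollary}

\section{Conclusion}

For general convex regularizers, an iteration that competes with Tikhonov regularization on every instance must pay for an adaptive grid search, and that price is sufficient. Early stopping is cheaper because its guarantee is weaker.

The lower bounds are worst-case statements about matrix-vector products. They do not exclude faster path methods under restricted eigenvalue conditions, or comparisons of expected risk under random noise. Theorem~\ref{thm:val} is proved for deterministic methods only, and the randomized complexity of validation remains open.

\appendix

\section{Detailed discussion of related works}\label{app:related}

\noindent\textbf{$\bullet$ Iterative regularization.}
Error bounds for merely convex regularizers are known for Bregman iteration \cite{BRH} and for primal-dual methods \cite{MMRV,MMRV2,MBR}. Instance-wise comparisons with ridge regression appear in \cite{AKT,Wu}. For mirror descent, \cite{WKR,PZTT} derive risk bounds parallel to those of explicit regularization. These works analyze particular iterations, whereas Corollary~\ref{cor:dom} concerns all of them.

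\smallskip\noindent\textbf{$\bullet$ Size of regularization paths.}
Exact paths can have exponentially many pieces \cite{GJM,MY}. For an objective gap $\varepsilon$, order $\varepsilon^{-1/2}$ points suffice \cite{MY,GMLS,Ndiaye} and can be necessary \cite{GMLS}. The exponent in Theorem~\ref{thm:upper} follows from such grids combined with FISTA, and we do not claim it as new. Our version supplies the factor $\sqrt\Lambda$ needed to match Theorem~\ref{thm:lower}. The main contribution is the proof that the grid size and the cost per point multiply.

\smallskip\noindent\textbf{$\bullet$ Sharing work along the path.}
Homotopy \cite{LARS} and warm starts \cite{FHT} are very effective in practice. Provable savings are known with additional structure, such as a quadratic penalty \cite{FM} or restricted eigenvalues \cite{XZ}.

\smallskip\noindent\textbf{$\bullet$ Oracle lower bounds.}
Lower bounds for one linear system go back to Nemirovsky \cite{Nem}, and the proof of Theorem~\ref{thm:val} uses the classical device of an adversary that answers with fresh directions. See \cite{OX} for saddle-point problems and \cite{BHSW,DEM} for randomized algorithms. The idea that the unexplored part of a rotation invariant matrix stays rotation invariant is used, for example, in \cite{BHSW}. The closest direct sum result we know is that of \cite{SER}, for computing several eigenvectors. The contraction used below is, up to normalization, the characteristic function of a partial isometry \cite{NF}; we prove the properties that we need.

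\section{Linear systems with many right-hand sides}\label{app:sum}

Fix integers $D\ge M\ge1$ and a real $m>1$, and put $z=\sqrt{1-1/m}$. Let $B,B':\R^M\to\R^{M+D}$ be the embeddings of the first and second blocks of $M$ coordinates. The spaces $\cI_0=(\ran B')^\perp$ and $\cO_0=(\ran B)^\perp$ have dimension $D$. Call $Q$ \emph{admissible} if it vanishes on $\ran B'$ and maps $\cI_0$ isometrically onto $\cO_0$. Put
\[
A=I-zQ .
\]
Then $\nor A\le2$ and $\nor{A^{-1}}\le(1-z)^{-1}\le2m$. If $Av=Bx$, the decomposition $v=Bx+zQv$ is orthogonal, so $\nor v^2\le\nor x^2+z^2\nor v^2$. Thus
\begin{equation}\label{eq:sol}
\nor{A^{-1}B}\le\sqrt m .
\end{equation}

\begin{proposition}[Direct sum]\label{prop:sum}
Let $Q$ be a uniformly (Haar) distributed admissible matrix, and let $D\ge T+11Mm$. Consider a randomized algorithm that makes $T$ products with $Q$ or $Q^\top$, and let $\mathcal V$ be the span of the vectors that it multiplies by $Q$. There is a random matrix $G$ with $M$ columns such that $\nor G\le1$,
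\[
\E\tr(I-G^\top G)\le\frac{3T}m,\qquad\text{and}\qquad
\nor{Bx-Av}\ge\frac{\nor{Gx}}{\sqrt m}\quad\text{for all }x\in\R^M,\ v\in\mathcal V .
\]
\end{proposition}

For example, suppose that with probability $1/2$ the space $\mathcal V$ contains solutions of all $M$ systems $Av=Be_j$ with residual at most $1/(2\sqrt m)$. Then $T\ge Mm/8$.

\begin{proof}
\emph{Step 1: the information after $t$ products.}
We may assume that each product reveals exactly one new relation $Qg_i=f_i$, where $(g_i)$ is orthonormal in $\cI_0$ and $(f_i)$ is orthonormal in $\cO_0$. Indeed, remove from a query the component on which the answer is already known and normalize. If nothing is left, substitute any new query.

Let $\cI_t\subset\cI_0$ and $\cO_t\subset\cO_0$ be the orthogonal complements of $g_1,\dots,g_t$ and of $f_1,\dots,f_t$. By invariance of Haar measure and induction, conditionally on the past, $Q$ restricts to a Haar isometry from $\cI_t$ onto $\cO_t$. So at the next step the algorithm chooses one of the unit vectors $g=g_{t+1}\in\cI_t$ and $f=f_{t+1}\in\cO_t$. The other is uniform on the unit sphere of its space, which has dimension $D-t$.

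\emph{Step 2: a contraction.}
Let $Q_t=\sum_{i\le t}f_ig_i^\top$, let $\Pi_t$ be the orthogonal projection onto $\ker Q_t=\ran B'\oplus\cI_t$, and put $W_t=\Pi_t(I-zQ_t)^{-1}$. Let $e=(I-zQ_t)h$, so that $W_te=\Pi_th$. Since $\nor h^2=\nor{Q_th}^2+\nor{\Pi_th}^2$, the Cauchy--Schwarz inequality gives
\[
\nor e\ge\nor h-z\nor{Q_th}\ge\sqrt{1-z^2}\,\nor{\Pi_th}.
\]
Hence
\begin{equation}\label{eq:W}
\nor{W_t}\le\sqrt m .
\end{equation}
If moreover $e\perp\ran Q_t$, then $\nor h^2=\nor e^2+z^2\nor{Q_th}^2$, and so $\nor{\Pi_th}\le\nor e$. Therefore the restriction of $W_t$,
\[
\Theta_t:\ \ran B\oplus\cO_t\longrightarrow\ran B'\oplus\cI_t,
\]
is a contraction between two spaces of dimension $M+D-t$. Define
\[
\Phi_t=\tr(I-\Theta_t^\top\Theta_t),\qquad \Phi'_t=\nor{B'^\top\Theta_tB}_F^2 .
\]
As $\Theta_0=I$, both vanish at $t=0$.

\emph{Step 3: the effect of one product.}
Split off $f$ from the domain of $\Theta_t$ and $g$ from its codomain, and write
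\[
\Theta_t=\begin{pmatrix}\Gamma&q\\ r^\top&\zeta\end{pmatrix},\qquad \zeta=\ip g{\Theta_tf}.
\]
Let $e\perp\ran Q_{t+1}$ and $h=(I-zQ_{t+1})^{-1}e$. Then $(I-zQ_t)h=e+z\ip ghf$, so $\Pi_th=\Theta_te+z\ip gh\Theta_tf$. The component along $g$ gives $\ip gh=\ip re/(1-z\zeta)$. The component orthogonal to $g$ then gives
\begin{equation}\label{eq:update}
\Theta_{t+1}=\Gamma+\phi\,qr^\top,\qquad \phi=\frac z{1-z\zeta}.
\end{equation}
Introduce the scalars
\begin{gather*}
\beta=\ip q{\Gamma r},\qquad \xi=\ip g{\Theta_t\Theta_t^\top\Theta_tf},\\
\beta'=\ip{B'^\top q}{(B'^\top\Theta_tB)B^\top r},\qquad \nu=\nor{B'^\top q}\,\nor{B^\top r}.
\end{gather*}
Expanding the Frobenius norms in \eqref{eq:update} yields
\begin{align}
\Phi_{t+1}-\Phi_t&=-1+\nor q^2+\nor r^2+\zeta^2-\phi^2\nor q^2\nor r^2-2\phi\beta,\label{eq:inc1}\\
\Phi'_{t+1}-\Phi'_t&=\phi^2\nu^2+2\phi\beta'.\label{eq:inc2}
\end{align}
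Because $\Theta_t$ is a contraction, $\nor q^2$ and $\nor r^2$ are at most $1-\zeta^2$. Hence $|\beta|\le1-\zeta^2$ and $|\beta'|\le\nu\le1-\zeta^2$. Block multiplication gives $\xi=\beta+\zeta(\nor q^2+\nor r^2+\zeta^2)$, so
\begin{equation}\label{eq:beta}
|\beta|\le|\xi|+2|\zeta| .
\end{equation}

\emph{Step 4: the expected increments.}
Changing the sign of the random one of $f,g$ preserves its law. It changes the signs of $\zeta,\beta,\beta'$ and preserves $\nor q,\nor r,\nu$. Average over this sign. The average of $\phi^2$ is at least $z^2$, by convexity. The average of $\phi\beta$ is $z^2\zeta\beta/(1-z^2\zeta^2)$, whose modulus is at most $|\zeta|(|\beta|+\zeta^2)$ because $|\beta|\le1-z^2\zeta^2$. The same bound holds with $\beta'$ in place of $\beta$. Also
\begin{equation}\label{eq:main}
-1+\nor q^2+\nor r^2-z^2\nor q^2\nor r^2
=-(1-\nor q^2)(1-\nor r^2)+\frac{\nor q^2\nor r^2}m\le\frac1m .
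\end{equation}
With \eqref{eq:beta}, the average of \eqref{eq:inc1} is therefore at most
\[
1/m+\zeta^2+2|\zeta|\big(|\xi|+2|\zeta|+\zeta^2\big)\le1/m+8\zeta^2+\xi^2 .
\]
Since $\nu\le2(1-z|\zeta|)$, we have $|\phi|\nu\le\nu/(1-z|\zeta|)\le\nu+2|\zeta|$. So the average of \eqref{eq:inc2} is at most
\[
(\nu+2|\zeta|)^2+2|\zeta|(\nu+\zeta^2)\le4\nu^2+9\zeta^2 .
\]
By Step 1, the conditional expectations of $\zeta^2$ and $\xi^2$ are at most $1/(D-t)$. That of $\nu^2$ is at most $M/(D-t)$, because $\nu$ is bounded by both $\nor{B'^\top\Theta_tf}$ and $\nor{B^\top\Theta_t^\top g}$. The expected increment of $\Phi_t+\Phi'_t$ is thus at most
\[
\frac1m+\frac{4M+18}{D-t}\le\frac3m .
\]

\emph{Step 5: conclusion.}
Let $P$ be the orthogonal projection onto $\cI_T$, and put $G=P\Theta_TB$. Then $\nor G\le1$ and
\[
\tr(I-G^\top G)=M-\nor{\Theta_TB}_F^2+\Phi'_T\le\Phi_T+\Phi'_T,
\]
which has expectation at most $3T/m$. Every $v\in\mathcal V$ is orthogonal to $\cI_T$, so $Av=(I-zQ_T)v$ and $PW_TAv=Pv=0$. Hence $PW_T(Bx-Av)=Gx$, and \eqref{eq:W} finishes the proof.
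\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{A Lasso whose coefficients switch on one at a time}

Fix $N\ge2$. Put $\gamma=(200N)^{-1/2}$ and $\omega_j=2+j/(2N)$ for $j\in[2N]$. For $a,b\in\R^{2N}$, let
\[
\Psi_\lambda(a,b)=\frac12\nor{a+b-\one}^2+\frac{\ip{a-\one}\one^2}{80N}+\frac{\gamma^2}2\nor{a-\one}^2+\lambda\sum_j\big(\omega_j|a_j|+|b_j|\big).
\]
This function is strongly convex, so its minimizer $(a,b)$ is unique and continuous in $\lambda$. Write $\Delta a=(a_j-a_{j+1})_{j\in[N]}$, and let $d(\lambda)$ be the value of $\Delta a$ at the minimizer.

\begin{lemma}\label{lem:selector}
\begin{enumerate}
\item[(i)] For all $\lambda>0$, we have $0\le a_j\le2$, $|b_j|\le1$ and $\nor{d(\lambda)}^2\le200\lambda$. For $\lambda\ge1$ the minimizer is zero.
\item[(ii)] There is a closed interval $\mathcal U\subset[1/100,1/20]$ on which $\nor{d(\lambda)}\ge2/3$, and which contains points $\lambda_1,\dots,\lambda_N$ with $\nor{d(\lambda_j)-e_j}\le0.15$.
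\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar a$ be the mean of the $a_j$, and put $\rho=(1-\bar a)/20$. The optimal $b_j$ is the soft-thresholding of $1-a_j$ at level $\lambda$. The optimality condition for $a_j$ is then
\[
h(a_j)\in\lambda\omega_j\,\partial|\cdot|(a_j),\qquad
h(t)=\operatorname{clip}_{[-\lambda,\lambda]}(1-t)+\gamma^2(1-t)+\rho .
\]
If $\rho<0$, some $a_j$ exceeds $1$ and $h(a_j)<0$, which is impossible. So $\rho\ge0$ and $h(0)>0$. The function $h$ decreases with slope at most $-\gamma^2$, so
\[
a_j=\max\{0,h^{-1}(\lambda\omega_j)\},\qquad
0\le a_j-a_{j+1}\le\frac{\lambda}{2N\gamma^2}=100\lambda .
\]
In particular $\rho\le1/20$.

Suppose that $a_1>1+\lambda$. Then $\lambda\omega_1=h(a_1)<\rho-\lambda$, so $h(1)=\rho>\lambda\omega_j$ for every $j$. All $a_j$ would exceed $1$, contradicting $\rho\ge0$. Hence $a_j\le1+\lambda$ for all $j$. For $\lambda\ge1$ we have $h(0)\le2\le\lambda\omega_j$, so $a=0$ and $b=0$. The bounds on $a_j$ and $b_j$ follow, and $\nor d^2\le\nor d_\infty\nor d_1\le200\lambda$. This proves (i).

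For $\lambda\in[1/100,1/20]$, put $\chi(\lambda)=h(0)/\lambda=1+(\gamma^2+\rho)/\lambda$, a continuous function of $\lambda$. Since $h(1-\lambda)\ge h(0)-\gamma^2$ and $\gamma^2\le\lambda/(2N)$,
\begin{equation}\label{eq:switch}
\chi\le\omega_j\ \Rightarrow\ a_j=0,\qquad\quad
\chi\ge\omega_{j+1}\ \Rightarrow\ a_j\ge1-\lambda\ge0.95 .
\end{equation}
At $\lambda=1/20$ we have $\chi\le2+1/(10N)<\omega_2$. At $\lambda=1/100$ we have $\chi>\omega_{N+1}$. Otherwise half of the $a_j$ would vanish, giving $\bar a\le0.505$ and $\chi\ge1+100\rho>3\ge\omega_{N+1}$, a contradiction. By continuity, some closed subinterval $\mathcal U$ satisfies $\chi(\mathcal U)=[\omega_2,\omega_{N+1}]$.

For $\lambda\in\mathcal U$, choose $j\in[N-1]$ with $\omega_{j+1}\le\chi\le\omega_{j+2}$. By \eqref{eq:switch}, $d_j+d_{j+1}\ge0.95$, so $\nor d\ge0.95/\sqrt2>2/3$. Finally, choose $\lambda_j\in\mathcal U$ with $\chi(\lambda_j)=\omega_{j+1}$. There $1.05\ge a_1\ge\dots\ge a_j\ge0.95$ and $a_i=0$ for $i>j$, so $\nor{d-e_j}_1\le0.15$.
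\end{proof}

\subsection{The hard instances}\label{app:inst}

Assume the hypotheses of Theorem~\ref{thm:lower}, and set
\[
S=\Big\lfloor\frac\Lambda2\Big\rfloor,\quad
N=\Big\lfloor\frac{10^{-6}L}{\eta\sqrt S}\Big\rfloor,\quad
M=NS,\quad m=\frac RL\,N\sqrt S,\quad \alpha=\frac L{40\sqrt M}.
\]
By taking $c$ small, we may assume that $N$, and hence $m$, exceeds any given constant. These choices give
\begin{equation}\label{eq:par}
Mm\asymp K,\qquad \eta\le\alpha\gamma/1000,\qquad 160\,\alpha\gamma m\le R/2 .
\end{equation}
The dimension $D$ is fixed later and is polynomial in $M$ and $m$. Let $Q$ be admissible and $A=I-zQ$.

\emph{Step 1: a weighted problem.}
The variable is $u=(a,b,x,v)$. Here $(a,b)$ consists of $S$ pairs $(a^s,b^s)\in\R^{2N}\times\R^{2N}$, $0\le s<S$, while $x\in\R^M$ and $v\in\R^{M+D}$. Let $\Delta a\in\R^M$ be the concatenation of the $\Delta a^s$. Consider
\begin{equation}\label{eq:ideal}
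\sum_{s<S}\Psi_{2^s\lambda}(a^s,b^s)+\frac12\Big\lVert\gamma\Delta a-\frac x{\sqrt m}\Big\rVert^2+\frac12\nor{Bx-Av}^2 .
\end{equation}
Write its quadratic part as $\frac12\nor{X_1u-y_1}^2$, with one row for each squared term. Adding the squared norms of the row blocks gives $\nor{X_1}\le4$, and $\nor{y_1}^2\le3M$.

The last two terms of \eqref{eq:ideal} can be made zero for any $a$. So the minimizer $\hat u^{(\lambda)}$ consists of the minimizers of the $\Psi_{2^s\lambda}$, together with
\begin{equation}\label{eq:xv}
x=\gamma\sqrt m\,\mathbf d(\lambda),\qquad v=A^{-1}Bx,\qquad\text{where }\mathbf d(\lambda)=\big(d(2^s\lambda)\big)_{s<S}.
\end{equation}
Lemma~\ref{lem:selector}(i) and a geometric sum give $\nor{\mathbf d(\lambda)}\le20$. With \eqref{eq:sol},
\[
\nor{\hat u^{(\lambda)}}\le\sqrt{10M}+40\gamma m\quad\text{for all }\lambda>0 .
\]
By Lemma~\ref{lem:selector}(ii), each coordinate $i\in[M]$ has a \emph{marked parameter} $\mu_i$, of the form $2^{-s}\lambda_j$, with $\mathbf d(\mu_i)_i\ge0.85$. The marked parameters lie in $[2^{1-S}/100,1/20]$, an interval of logarithmic length at most $\Lambda$.

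\emph{Step 2: penalizing every variable.}
Add $\lambda\omega_0(\nor x_1+\nor v_1)$ to \eqref{eq:ideal}, and let $u^{(\lambda)}$ be the new minimizer. For $\lambda\ge1$ both minimizers are zero. For $\lambda\le1$, inequality \eqref{eq:growth} applied to \eqref{eq:ideal} gives
\[
\tfrac12\nor{X_1(u^{(\lambda)}-\hat u^{(\lambda)})}^2\le\omega_0\sqrt{2M+D}\cdot40\gamma m .
\]
Moreover, $\nor{X_1u}\le1$ implies successively
\begin{equation}\label{eq:inj}
\nor a\le1/\gamma,\quad\nor b\le1+1/\gamma,\quad\nor x\le3\sqrt m,\quad\nor v\le2m(1+3\sqrt m).
\end{equation}
We can therefore take $1/\omega_0$ to be a multiple of $2N$, polynomial in $M$ and $m$ and independent of $Q$, such that for all $\lambda>0$,
\begin{equation}\label{eq:pert}
\nor{X_1(u^{(\lambda)}-\hat u^{(\lambda)})}\le\gamma/1000,\qquad
\nor{u^{(\lambda)}-\hat u^{(\lambda)}}\le1 .
\end{equation}

\emph{Step 3: removing the weights.}
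The penalty is now $\lambda\omega_0\sum_i\ell_i|u_i|$ with positive integers $\ell_i$. Replace coordinate $i$ by a block of $\ell_i^2$ coordinates, and let $p=\sum_i\ell_i^2$. For $w\in\R^p$, let $(Ew)_i$ be the sum of block $i$ divided by $\ell_i$. Then $EE^\top=I$, and $\nor w_1\ge\sum_i\ell_i|(Ew)_i|$ with equality on $\ran E^\top$. Define
\[
\X=X_1E/4,\qquad \Y^\delta=\alpha y_1 .
\]
The substitution $u=Ew/(4\alpha)$ gives $\X w=\alpha X_1u$. It shows that $4\alpha E^\top u^{(\lambda)}$ solves the ordinary Lasso for $(\X,\Y^\delta)$ with parameter $\alpha\omega_0\lambda/4$. This rescaling preserves logarithmic lengths, and we continue to index solutions by $\lambda$.

We have $\nor\X\le1$ and $\nor{\Y^\delta}\le L$, so all residuals are at most $L$. By \eqref{eq:par} and \eqref{eq:pert}, for every $\lambda>0$ the solution has norm at most
\[
4\alpha(5\sqrt M+40\gamma m)\le L/2+R/2\le R .
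\]
So every admissible $Q$ gives an instance in $\cC(R,L,\Lambda)$. The dimensions satisfy $n\le C(M+D)$ and $\log p\le C(\Lambda+\log(R/\eta))$. Only $\X$ depends on $Q$, and a product with $\X$ or $\X^\top$ can be simulated by one product with $Q$ or $Q^\top$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $D=\lceil13Mm\rceil$ and a uniformly distributed $Q$. Consider a method with budget $k\le Mm$. After it stops, convert each output $w$ to $u=Ew/(4\alpha)$ and multiply the $v$-component by $Q$. Proposition~\ref{prop:sum} applies with $T=2k$, and $\mathcal V$ contains the $v$-component of every linear combination of the outputs.

Call $i\in[M]$ \emph{reached} if some such combination has a prediction within $\eta$ of the Lasso prediction at $\mu_i$. By \eqref{eq:par} and \eqref{eq:pert}, the corresponding $u=(a,b,x,v)$ satisfies $\nor{X_1(u-\hat u^{(\mu_i)})}\le\gamma/500$. Put $(\tilde x,\tilde v)=(x,v)/(\gamma\sqrt m)$, and let $\hat a$ be the $a$-component of $\hat u^{(\mu_i)}$. Three of the row blocks of $X_1$ give
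\[
\nor{a-\hat a}\le\frac1{500},\qquad\nor{\Delta a-\tilde x}\le\frac1{500},\qquad
\nor{B\tilde x-A\tilde v}\le\frac1{500\sqrt m}.
\]
The first two bounds imply $\nor{\tilde x-\mathbf d(\mu_i)}\le3/500$, so $\tilde x_i\ge3/4$ and $\nor{\tilde x}\le21$. The third implies $\nor{G\tilde x}\le1/4$, by Proposition~\ref{prop:sum}. With $Z=I-G^\top G$, which satisfies $0\preceq Z\preceq I$, we obtain
\[
\tfrac34\le\tilde x_i=\ip{G\tilde x}{Ge_i}+\ip{\tilde x}{Ze_i}\le\tfrac14+21\sqrt{Z_{ii}} .
\]
Every reached index therefore has $Z_{ii}\ge42^{-2}$.

The expected number of reached indices is thus at most $42^2\cdot6k/m$. By \eqref{eq:par}, this is at most $M/10$ when $k\le cK$ with $c$ small. Hence there are a fixed $Q$ and a fixed $i$ that is reached with probability at most $1/10$ over the randomness of the method.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $V(\lambda)=\min F_\lambda$, a concave function. Fix an interval $[\lambda',\lambda'']$ examined by the algorithm, of logarithmic length $h\le1$. The gap $g(\lambda)=F_\lambda(\tilde w(\bar\lambda))-V(\lambda)$ is nonnegative and convex. If the interval is accepted, then $g\le7\varepsilon=\eta^2/2$ at both ends, and hence throughout. It remains to count the rejected intervals.

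Let $\delta_f$ and $\delta_J$ be the increments of $\frac12\nor{\X\wl-\Y^\delta}^2$ and of $J(\wl)$ from $\lambda'$ to $\lambda''$. Optimality at $\lambda''$ gives $\delta_f+\lambda''\delta_J\le0$, so
\[
0\le F_{\lambda'}(w^{(\lambda'')})-V(\lambda')=\delta_f+\lambda'\delta_J\le(1-\lambda'/\lambda'')\,\delta_f .
\]
In particular $\delta_f\ge0$, and the last expression is at most $h\delta_f$. Write $\bar\lambda=t\lambda'+(1-t)\lambda''$, where $t=(1+e^{-h/2})^{-1}\in[1/2,2/3]$. Then
\[
V(\bar\lambda)\le F_{\bar\lambda}(w^{(\lambda'')})\le tV(\lambda')+(1-t)V(\lambda'')+h\delta_f .
\]
Since $F_\lambda(w)$ is affine in $\lambda$, it follows that $tg(\lambda')+(1-t)g(\lambda'')\le\varepsilon+h\delta_f$. If $h\delta_f\le\varepsilon$, then $g\le6\varepsilon$ at both ends and the interval is accepted.

At depth $i$ there are at most $2^i\lceil\Lambda\rceil$ intervals. They have disjoint interiors and $h\le2^{-i}$, and their increments $\delta_f$ sum to at most $L^2/2$. The total number of rejected intervals is therefore at most
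\[
\sum_{i\ge0}\min\Big\{2^i\lceil\Lambda\rceil,\ \frac{2^{-i}L^2}{2\varepsilon}\Big\}\le\frac{CL\sqrt\Lambda}\eta .
\]
The number of initial intervals satisfies the same bound, since $\eta\sqrt\Lambda\le L$. Each examined interval costs $O(R/\eta)$ products and proximal steps.\qed

\subsection{Proof of Theorem~\ref{thm:val}}

For the upper bound, apply Theorem~\ref{thm:upper} with accuracy $\eta/2$. By \eqref{eq:growth}, this determines the function $\err$ uniformly within $\eta/2$.

For the lower bound, use Appendix~\ref{app:inst} with $\Lambda=2$, so that $S=1$ and $M=N$. Take the parameter interval $\mathcal U$ of Lemma~\ref{lem:selector}, and $D=\lceil CMm\log m\rceil$ with $C$ large.

\emph{Step 1: the validation data.}
Define
\[
X_2u=\frac{B'^\top v-x}{7\sqrt m},\qquad \X_{\rm val}=X_2E/4,\qquad \Y_{\rm val}=0 .
\]
These do not depend on $Q$. Put $H=B'^\top A^{-1}B$. Step 2 of the proof of Proposition~\ref{prop:sum}, with $t=D$, gives $\nor H\le1$ and $\nor{B'^\top A^{-1}}\le\sqrt m$. Since $B'^\top v=Hx-B'^\top A^{-1}(Bx-Av)$, the bound on $x$ in \eqref{eq:inj} yields $\nor{X_2u}\le\nor{X_1u}$. So the validation design satisfies the required condition. By \eqref{eq:xv} and \eqref{eq:pert},
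\begin{equation}\label{eq:err}
\Big|\err(\lambda)-\frac{\alpha\gamma}7\nor{(H-I)d(\lambda)}\Big|\le\frac{\alpha\gamma}{1000}.
\end{equation}

\emph{Step 2: answering the products.}
Run a deterministic method with budget $k\le cMm$, using the notation of Appendix~\ref{app:sum}. Answer each normalized query with a unit vector orthogonal to the query, to $\ran B$, to $\ran B'$, and to all earlier $f_i$ and $g_i$. The contraction $\Theta_t$ fixes this vector, and hence so does $\Theta_t^\top$. It follows that $\zeta=\xi=\nu=0$, and so $\beta=\beta'=0$. By \eqref{eq:inc1}, \eqref{eq:inc2} and \eqref{eq:main},
\[
\Phi_k\le k/m,\qquad B'^\top\Theta_kB=0 .
\]
As $\Theta_k$ is square, also $\tr(I-\Theta_k\Theta_k^\top)\le k/m$.

Let $\hat\lambda$ be the output of the method, and fix a small universal $\kappa>0$. For $c$ small enough, there is $j\in[M]$ with
\[
\nor{\Theta_kBe_j}^2\ge1-\kappa,\qquad
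\nor{\Theta_k^\top B'e_j}^2\ge1-\kappa,\qquad
|d(\hat\lambda)_j|\le\tfrac12\nor{d(\hat\lambda)},
\]
because at most $2k/(m\kappa)+3<M$ indices violate one of these conditions.

\emph{Step 3: completing $Q$.}
Let $g$ and $f$ be the normalizations of $\Theta_kBe_j$ and $\Theta_k^\top B'e_j$. They belong to $\cI_k$ and $\cO_k$, since $B'^\top\Theta_kB=0$. Set $Qg=f$. By \eqref{eq:update},
\[
H_0:=B'^\top\Theta_{k+1}B=\phi\,(B'^\top\Theta_kf)(B^\top\Theta_k^\top g)^\top .
\]
Both vectors on the right have norm at most $1$ and $j$-th coordinate at least $\sqrt{1-\kappa}$. This also forces $\zeta^2\le\kappa$. Hence $\nor{H_0-e_je_j^\top}\le0.05$ for $\kappa$ small and $m$ large.

Let $G$ be the component of $\Theta_{k+1}B$ in $\cI_{k+1}$. For $x\in\R^M$, splitting $(I-zQ_{k+1})^{-1}Bx$ along $\ker Q_{k+1}$ and its orthogonal complement gives
\[
Bx=Av_0+B'H_0x+Gx,\qquad v_0\in\operatorname{span}(g_1,\dots,g_{k+1}).
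\]
Since $A^{-1}B'=B'$ and $B'^\top v_0=0$, every admissible completion of $Q$ satisfies $H=H_0+B'^\top A^{-1}G$.

Choose $\ell=O(m\log m)$ with $\sum_{i>\ell}z^i\le0.05$. By the choice of $D$, there are $\ell$ mutually orthogonal subspaces of dimension $\operatorname{rank}G$, all orthogonal to $\ran B$, $\ran B'$, $\ran G$ and the $f_i,g_i$. Let $Q$ map $\ran G$ isometrically onto the first, the first onto the second, and so on up to the last. Extend $Q$ arbitrarily to an admissible matrix. Then $B'^\top Q^iG=0$ for $0\le i\le\ell$, and the Neumann series for $A^{-1}$ gives
\[
\nor{H-e_je_j^\top}\le0.1 .
\]

\emph{Step 4: conclusion.}
This $Q$ agrees with all the answers, so the method returns $\hat\lambda$ on the resulting instance. By Lemma~\ref{lem:selector}(ii),
\[
\nor{(H-I)d(\lambda_j)}\le0.15+0.1\cdot1.15<0.3,\qquad
\nor{(H-I)d(\hat\lambda)}\ge\Big(\frac{\sqrt3}2-0.1\Big)\frac23>0.5 .
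\]
By \eqref{eq:err} and \eqref{eq:par}, $\err(\hat\lambda)-\err(\lambda_j)\ge\alpha\gamma(1/35-1/500)>\eta$.\qed

\subsection{Proof of Corollary~\ref{cor:lasso}}

For the lower bound, apply Theorem~\ref{thm:lower} with $\Lambda$ a small multiple of $\log p$, and pad $\X$ with zero columns. Appendix~\ref{app:inst} shows that the bound $R$ holds for all $\lambda>0$.

For the upper bound, zero is a solution whenever $\lambda\ge L$, since $\nor{\X^\top\Y^\delta}_\infty\le L$. Apply Theorem~\ref{thm:upper} with accuracy $\eta/\sqrt2$ on $[\lambda_-,L]$, where $\lambda_-=\eta^2/(4R\sqrt p)$. This interval has logarithmic length $O(\log p)$. If $w$ is the output for $\lambda_-$ and $\lambda<\lambda_-$, then
\[
F_\lambda(w)\le F_{\lambda_-}(w)\le F_{\lambda_-}(\wl)+\eta^2/4\le F_\lambda(\wl)+\eta^2/2,
\]
because $\nor{\wl}_1\le R\sqrt p$. Inequality \eqref{eq:growth} concludes the proof.\qed

\end{document}
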